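\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Asymptotic sequential Rademacher complexity]
{Asymptotic sequential Rademacher complexity:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rokhlin showed that the sequential Rademacher complexity of a finite function class converges to the value at the origin of the viscosity solution of a $G$-heat equation. We prove this theorem from the definitions, including the existence and uniqueness of the solution. The tools are Taylor's formula, mollification and the Arzel\`a--Ascoli theorem. The comparison theory for second order equations is replaced by one short lemma on Gaussian averages, applied twice.
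\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:1}

Sequential Rademacher complexity is due to Rakhlin, Sridharan and Tewari \cite{RST10}, who used it to bound the minimax regret in online learning. We consider a finite class $\mathcal F=\{f_1,\dots,f_m\}$ of measurable functions on a nonempty measurable space $\mathcal Z$, with $|f_i|\le b$. For independent random signs $\varepsilon_1,\varepsilon_2,\dots$, each uniform on $\{-1,1\}$, its complexity is
\begin{equation}\label{1.1}
\mathfrak R_n(\mathcal F)=\sup_{z_1^n}\frac1{\sqrt n}\,\mathsf E\max_{f\in\mathcal F}\sum_{k=1}^n\varepsilon_k f(z_k(\varepsilon_1^{k-1})).
\end{equation}
Here $a_1^n$ stands for $(a_1,\dots,a_n)$, and $z_k$ ranges over all maps $\{-1,1\}^{k-1}\to\mathcal Z$. Rokhlin \cite[Theorem 2.2]{Rok16} proved that the \emph{asymptotic sequential Rademacher complexity}
$$\mathfrak R^a(\mathcal F)=\lim_{n\to\infty}\mathfrak R_n(\mathcal F)$$
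exists and is given by the viscosity solution of a $G$-heat equation. This note gives a short, self-contained proof.

The proof in \cite{Rok16} applies the central limit theorem of \cite{Rok15} to a truncated maximum. It then removes the truncation by Azuma's inequality and the method of relaxed limits. Both stages rest on comparison theorems for second order viscosity solutions (see \cite{CIL92}), and the existence of the solution is taken from stochastic control.

Other proofs of nonlinear central limit theorems could be adapted to \eqref{1.1}, but those known to us also depend on substantial theory. Peng's proof \cite{Peng08} uses interior regularity estimates for fully nonlinear equations. His compactness proof \cite{Peng10b} and the analysis of Huang and Liang \cite{HL19} use the uniqueness and comparison theory. Krylov \cite{Kry20} works with Bellman's principle and It\^o's formula, and Dolinsky, Nutz and Soner \cite{DNS12} with weak convergence of martingale laws. These last two papers obtain the limit as the value of a control problem, which must then be identified with the unique viscosity solution. All these works treat more general increments than we do, and \cite{HL19,Kry20} give convergence rates, which we do not. In return, our proof needs none of that theory.

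Its ingredients have clear precedents. The passage to the limit is the argument of Barles and Souganidis \cite{BS91}, also used in \cite{Rok15}, in its easy equicontinuous form. Uniqueness for Bellman equations without doubling of variables goes back to Lions \cite{Lio83}, who used control theory. The relation between viscosity and distributional inequalities, which underlies mollification, was studied by Ishii \cite{Ish95} and by Harvey and Lawson \cite{HL13}; the latter also pass through comparison with solutions of linear equations. Closest to our uniqueness argument is \cite[Section 3, Step 1]{Kry20}, where inequality \eqref{2.5} below is deduced for the value function from Bellman's principle and then mollified. Our observation is that a single elementary lemma both yields this inequality for \emph{every} viscosity solution of linear growth and turns it into uniqueness.

Section \ref{sec:2} contains the whole proof. In Section \ref{sec:3} we recover the two bounds for $\mathfrak R^a(\mathcal F)$ given in \cite{Rok16}.

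\section{The main result}\label{sec:2}

Put $F=(f_1,\dots,f_m)$, let $\Gamma$ be the closure of $F(\mathcal Z)$ in $\mathbb R^m$, and let $B=\max_{\gamma\in\Gamma}|\gamma|$, where $|\cdot|$ is the Euclidean norm. With the notation
$$L_\gamma\varphi=\varphi_t+\frac12\sum_{i,j=1}^m\gamma^i\gamma^j\varphi_{x_ix_j},\qquad H\varphi=\sup_{\gamma\in\Gamma}L_\gamma\varphi,$$
the terminal value problem for the \emph{$G$-heat equation} reads
\begin{equation}\label{2.1}
-Hv=0\ \text{ on }Q^\circ=[0,1)\times\mathbb R^m,\qquad v(1,x)=g(x):=\max_{1\le i\le m}x_i.
\end{equation}
A \emph{viscosity solution} of \eqref{2.1} is a continuous function $v$ on $Q=[0,1]\times\mathbb R^m$ such that $v(1,\cdot)=g$ and, for every $C^2$ function $\varphi$,
\begin{align*}
H\varphi&\ge0\quad\text{at each local maximum point of $v-\varphi$ on $Q^\circ$},\\
H\varphi&\le0\quad\text{at each local minimum point of $v-\varphi$ on $Q^\circ$}.
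\end{align*}
Since $\varphi$ may be multiplied by a cutoff, it need only be defined near the point in question.

For $0<s\le1$ let $\mathcal C_s$ be the set of continuous functions $w$ on $[0,s]\times\mathbb R^m$ of \emph{linear growth}: $|w(t,x)|\le C(1+|x|)$ for some $C$. Take a scalar standard normal variable $\eta$, and define the Gaussian averages of $w\in\mathcal C_s$ by
$$P^\gamma_hw(t,x)=\mathsf E\,w(t+h,\,x+\sqrt h\,\eta\gamma),\qquad 0\le t\le t+h\le s.$$
Inequalities between $P^\gamma_hw$ and $w$ are meant for all such $t,h$ and all $x$.

\begin{lem}\label{lem:1}
Let $v\in\mathcal C_1$ be a viscosity solution of \eqref{2.1}, and let $w\in\mathcal C_s$.
\begin{itemize}
\item[(a)] If $v(s,\cdot)\le w(s,\cdot)$ and $P^\gamma_hw\le w$ for every $\gamma\in\Gamma$, then $v\le w$ on $[0,s]\times\mathbb R^m$.
\item[(b)] If $v(s,\cdot)\ge w(s,\cdot)$ and $P^\gamma_hw\ge w$ for some $\gamma\in\Gamma$, then $v\ge w$ on $[0,s]\times\mathbb R^m$.
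\end{itemize}
\end{lem}

\begin{proof}
Let $w^\delta$ be the convolution of $w$ with a smooth probability density supported in the ball of radius $\delta$ about $0\in\mathbb R^{m+1}$. It is smooth on $(\delta,s-\delta)\times\mathbb R^m$, and each of its derivatives has linear growth. Taylor's formula therefore gives $(P^\gamma_hw^\delta-w^\delta)/h\to L_\gamma w^\delta$ as $h\downarrow0$. Convolution preserves inequalities and commutes with $P_h^\gamma$, so $Hw^\delta\le0$ in case (a) and $Hw^\delta\ge0$ in case (b).

The positive function $p(t,x)=|x|^2+(B^2+1)/t$ satisfies $L_\gamma p\le-1$ for $0<t\le1$ and all $\gamma\in\Gamma$. Hence, for $\alpha>0$,
\begin{equation}\label{2.2}
H(w^\delta+\alpha p)\le-\alpha\ \text{ in case (a)},\qquad H(w^\delta-\alpha p)\ge\alpha\ \text{ in case (b)}.
\end{equation}

Suppose that (a) fails. By continuity, $v>w$ at some point with $t>0$. Fix $\alpha>0$ so small that $\psi=v-w-\alpha p$ is positive there. This function is negative at $t=s$ and tends to $-\infty$ as $|x|+1/t\to\infty$. So $K=\{\psi\ge0\}$ is a compact subset of $(0,s)\times\mathbb R^m$, and $\psi=0$ on $\partial K$ while $\max_K\psi>0$. Since $w^\delta\to w$ uniformly on $K$, for small $\delta$ the maximum of $v-(w^\delta+\alpha p)$ over $K$ is attained in the interior of $K$. At that point $H(w^\delta+\alpha p)\ge0$, contrary to \eqref{2.2}.

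If (b) fails, the same argument with $\psi=w-v-\alpha p$ produces a local minimum point of $v-(w^\delta-\alpha p)$. There $H(w^\delta-\alpha p)\le0$, again contrary to \eqref{2.2}.
\end{proof}

Call $\gamma_1^n$ a \emph{strategy} if each $\gamma_k$ is a $\Gamma$-valued function of $\varepsilon_1^{k-1}$. The expectation in \eqref{1.1} depends continuously on the finitely many vectors $F(z_k(\cdot))$, so passing from $F(\mathcal Z)$ to its closure does not change the supremum:
\begin{equation}\label{2.3}
\mathfrak R_n(\mathcal F)=\sup_{\gamma_1^n}\mathsf E\,g\Big(\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_k\gamma_k\Big).
\end{equation}

\begin{thm}[Rokhlin]\label{th:main}
Problem \eqref{2.1} has exactly one viscosity solution $v$ of linear growth. The limit $\mathfrak R^a(\mathcal F)$ exists, and
\begin{equation}\label{2.4}
\mathfrak R^a(\mathcal F)=v(0,0).
\end{equation}
\end{thm}

\begin{proof}
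\emph{Uniqueness.} Let $v\in\mathcal C_1$ be a solution. Fix $s\in(0,1]$ and $\gamma\in\Gamma$, and put
$$w(t,x)=\mathsf E\,v(s,\,x+\sqrt{s-t}\,\eta\gamma),\qquad 0\le t\le s.$$
Then $w\in\mathcal C_s$ by dominated convergence, and $w(s,\cdot)=v(s,\cdot)$. Also $P^\gamma_hw=w$, because $N(0,h)*N(0,s-t-h)=N(0,s-t)$. Lemma \ref{lem:1}(b) gives $w\le v$. As $s$ and $\gamma$ were arbitrary, this says that
\begin{equation}\label{2.5}
P^\gamma_hv\le v\quad\text{for every }\gamma\in\Gamma.
\end{equation}
Thus $v$ itself can serve as the function $w$ in Lemma \ref{lem:1}(a), with $s=1$. It follows that $u\le v$ for any other solution $u\in\mathcal C_1$, and $u=v$ by symmetry.

\smallskip
\emph{The discrete value functions.} Given $n$ and $t\in[0,1]$, let $\tau_k(t)$ be the length of $[t+\frac{k-1}n,t+\frac kn]\cap[0,1]$, and define on $Q$
$$v_n(t,x)=\sup_{\gamma_1^n}\mathsf E\,g\Big(x+\sum_{k=1}^n\sqrt{\tau_k(t)}\,\varepsilon_k\gamma_k\Big).$$
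Then $v_n(1,\cdot)=g$, and $v_n(0,0)=\mathfrak R_n(\mathcal F)$ by \eqref{2.3}. The functions $\tau_1,\dots,\tau_n$ are nonincreasing with sum $1-t$, so
$$\sum_{k=1}^n\big(\sqrt{\tau_k(t)}-\sqrt{\tau_k(s)}\big)^2\le\sum_{k=1}^n|\tau_k(t)-\tau_k(s)|=|t-s|.$$
Since $g$ is $1$-Lipschitz and the vectors $\varepsilon_k\gamma_k$ are orthogonal in $L^2$, we obtain
\begin{equation}\label{2.6}
|v_n(t,x)-v_n(s,y)|\le|x-y|+B\sqrt{|t-s|}.
\end{equation}
In particular, $|v_n(t,x)|\le|x|+B$.

For $t\le1-1/n$ we have $\tau_1(t)=1/n$, $\tau_{k+1}(t)=\tau_k(t+1/n)$ and $\tau_n(t+1/n)=0$. A strategy consists of a vector $\gamma_1$ and two freely chosen continuations, one for each value of $\varepsilon_1$. Optimizing over the continuations first gives
\begin{equation}\label{2.7}
v_n(t,x)=\sup_{\gamma\in\Gamma}\mathsf E\,v_n\big((t,x)+d_n^\gamma\big),\qquad d_n^\gamma=\Big(\frac1n,\frac{\varepsilon_1\gamma}{\sqrt n}\Big).
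\end{equation}

\smallskip
\emph{Existence and convergence.} By \eqref{2.6} and the Arzel\`a--Ascoli theorem, every subsequence of $(v_n)$ has a further subsequence converging locally uniformly on $Q$ to some $v\in\mathcal C_1$ with $v(1,\cdot)=g$. Working along that subsequence, we check that $v$ solves \eqref{2.1}.

Let $v-\varphi$ have a local maximum at $\bar q\in Q^\circ$. Adding $|q-\bar q|^4$ to $\varphi(q)$ does not change $H\varphi(\bar q)$. So we may assume that $\bar q$ is the only maximum point of $v-\varphi$ on a compact set $N\subset Q^\circ$ which is a neighbourhood of $\bar q$ relative to $Q$. Let $q_n$ maximize $v_n-\varphi$ on $N$. Then $q_n\to\bar q$ by uniform convergence. For large $n$, all the points $q_n+d_n^\gamma$, $\gamma\in\Gamma$, therefore lie in $N$. By \eqref{2.7}, the choice of $q_n$ and Taylor's formula, whose remainder is uniform in $\gamma\in\Gamma$,
\begin{align*}
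0&=n\sup_{\gamma\in\Gamma}\mathsf E\big[v_n(q_n+d_n^\gamma)-v_n(q_n)\big]\\
&\le n\sup_{\gamma\in\Gamma}\mathsf E\big[\varphi(q_n+d_n^\gamma)-\varphi(q_n)\big]\longrightarrow H\varphi(\bar q).
\end{align*}
At a local minimum we subtract $|q-\bar q|^4$ and take minimizers $q_n$. The inequality is then reversed, and $H\varphi(\bar q)\le0$.

Thus a solution exists. By uniqueness, all subsequential limits of $(v_n)$ equal this solution $v$. Hence the whole sequence converges, and $\mathfrak R_n(\mathcal F)=v_n(0,0)\to v(0,0)$.
\end{proof}

\begin{rem}
The proof used only the Lipschitz continuity of $g$. For any Lipschitz terminal function it shows that $v_n$ converges, locally uniformly on $Q$, to the unique viscosity solution of linear growth.
\end{rem}

\begin{rem}
As explained in \cite{Rok16}, in Peng's terminology \cite{Peng10} the right side of \eqref{2.4} is the sublinear expectation $\widehat{\mathsf E}\max_iX_i$ of a $G$-normal vector $X$ whose set of covariances is the convex hull of $\{\gamma\gamma^T:\gamma\in\Gamma\}$.
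\end{rem}

\section{Upper and lower bounds}\label{sec:3}

The following estimates are \cite[Theorem 3.1]{Rok16}. The upper one, known for finite $n$ from \cite{RST10}, comes from Lemma \ref{lem:1} and the exponential potential of online learning \cite{CL06}. For the lower one we use, as in \cite{Rok16}, Sudakov's inequality \cite[Lemma 5.5.6]{MR06}: every centered Gaussian vector $(Y_1,\dots,Y_m)$, $m\ge2$, satisfies
\begin{equation}\label{3.1}
\mathsf E\max_iY_i\ge\frac{\sqrt{\ln m}}{17}\min_{i\ne j}\big(\mathsf E(Y_i-Y_j)^2\big)^{1/2}.
\end{equation}

\begin{thm}\label{th:bounds}
Let $m\ge2$ and $a(\mathcal F)=\sup_\nu\min_{i\ne j}\|f_i-f_j\|_{L^2(\nu)}$, where $\nu$ ranges over the probability measures on $\mathcal Z$. Then
$$\frac{a(\mathcal F)}{17}\sqrt{\ln m}\le\mathfrak R^a(\mathcal F)\le b\sqrt{2\ln m}.$$
\end{thm}

\begin{proof}
For $\lambda>0$ the function
$$w(t,x)=\frac1\lambda\ln\sum_{i=1}^me^{\lambda x_i}+\frac{\lambda b^2}2(1-t)$$
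belongs to $\mathcal C_1$, and $w(1,\cdot)\ge g$. Jensen's inequality and the bound $\mathsf Ee^{\lambda\sqrt h\eta\gamma^i}\le e^{\lambda^2b^2h/2}$ give $P^\gamma_hw\le w$ for every $\gamma\in\Gamma$. By Lemma \ref{lem:1}(a),
$$\mathfrak R^a(\mathcal F)=v(0,0)\le\frac{\ln m}\lambda+\frac{\lambda b^2}2.$$
The infimum over $\lambda$ is $b\sqrt{2\ln m}$.

Next, let $Z_1,Z_2,\dots$ be i.i.d.\ with law $\nu$ and independent of the signs. For fixed values of the $Z_k$, the vectors $\gamma_k=F(Z_k)$ form a strategy. Hence $\mathfrak R_n(\mathcal F)\ge\mathsf Eg(S_n)$, where $S_n=n^{-1/2}\sum_{k=1}^n\varepsilon_kF(Z_k)$. By the classical central limit theorem, $S_n$ converges in law to a centered Gaussian vector $Y$ with $\mathsf EY_iY_j=\int f_if_j\,d\nu$. Since $\mathsf E|S_n|^2\le B^2$, the variables $g(S_n)$ are uniformly integrable, and so $\mathfrak R^a(\mathcal F)\ge\mathsf Eg(Y)$. It remains to apply \eqref{3.1} and take the supremum over $\nu$.
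\end{proof}

\begin{rem}
The arXiv version of \cite{Rok16} reaches the upper bound through the inequality $\mathfrak R^a(\mathcal F)\le b\,\mathsf E\max_i\eta_i$, with independent standard normal $\eta_i$. That step uses $|\gamma|\le b$, whereas only $|\gamma^i|\le b$ is assumed. It fails for $\Gamma=\{(b,-b)\}$, where the two sides are $b\sqrt{2/\pi}$ and $b/\sqrt\pi$. As shown above, the stated bound is nevertheless correct.
\end{rem}

\end{document}
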